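\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\xopt}{x_\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}[1]{\langle #1\rangle}

\begin{document}

\title{A Sharp Percolation Threshold for Linear Systems\\
with Data Missing by a Known Local Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Gradient Descent can solve a linear system with missing entries, with
no structural model for the matrix, when entries disappear independently of the
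data. We determine how far this extends to informative missingness. Suppose that,
given its row, each entry is observed independently, with a known probability that
is at least $p_0>0$ and depends on the entry and at most $d$ others. Suppose also
that any $k$ entries of a random row are all missing with probability at most
$(1-p)^k$. If $(1-p)d<1$, then for every fixed $p_0$ a corrected stochastic gradient
method solves bounded, full-rank least squares problems with a number of rows and
a running time polynomial in the number $n$ of unknowns, the conditioning and the
inverse accuracy. If $(1-p)d>1$, then for some constant $p_0>0$ every estimator
needs $\exp(\Omega(\sqrt n))$ independent rows to reach constant accuracy in the
worst case, even for consistent, well-conditioned systems. The transition occurs
where the missing entries of a row can begin to percolate.
\end{abstract}

\section{Introduction}

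Large data sets are rarely complete, and the reason that an entry is absent is
often related to the data. Users rate the items they feel strongly
about~\cite{marlin}, and a patient may skip a measurement because of its current
or previous value. Such data are called \emph{missing not at random}. If the chance
of seeing each entry is a known, positive function of the row, then the bias can
be removed by keeping the complete rows and reweighting them~\cite{ht}. With $n$
columns, however, complete rows are typically exponentially rare. This work asks
when polynomially many incomplete rows can replace them.

Let $A\in\R^{m\times n}$, let $D$ be a binary mask, and let $\tilde A=D\circ A$ be
the entrywise product. We consider the problem
\begin{equation}\label{eq:problem}
\begin{split}
&\text{Given } \tilde A,\ D,\ b \text{ and the conditional law of } D \text{ given } A,\\
&\text{find the least squares solution } \xopt \text{ of } Ax=b .
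\end{split}
\end{equation}
Ma and Needell~\cite{mn} treated the case in which every entry is kept with
probability $p$, independently of $A$. Their method, mSGD, needs no complete rows
and does not require $A$ to be sparse, of low rank, or Gaussian. We keep these
features and let the probability of seeing an entry depend on its own value and on
$d$ other entries of its row, which may be missing as well.

\textbf{Contributions.} We show that~\eqref{eq:problem} has a sharp threshold in
the worst case over such mechanisms. Here $1-p$ bounds the rate of missing entries
and $p_0$ is a floor on the observation probabilities. The precise assumptions are
(A1)--(A3) below.
\begin{itemize}
\item If $(1-p)d<1$, an extension of mSGD uses polynomially many rows and
polynomial time, for every fixed $p_0>0$ (Corollary~\ref{cor:sub}). The degree of
the polynomial grows like $\log(1/p_0)$, and this growth is necessary
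(Theorem~\ref{thm:more}(b)).
\item If $(1-p)d>1$, there is a constant $p_0>0$ for which every estimator needs
$\exp(\Omega(\sqrt n))$ rows (Theorem~\ref{thm:super}). This is the main result.
\item If we insist that $p_0=p$, the same lower bound holds once $d\ge2$ and
$d\log(1/p)$ exceeds an absolute constant (Theorem~\ref{thm:more}(a)).
\end{itemize}

\subsection{Least Squares with Missing Data}

When the mask is independent of the data, the problem is well understood. Loh and
Wainwright~\cite{lw} correct the normal equations, Ma and Needell~\cite{mn} correct
the stochastic gradient, and Sportisse et al.~\cite{sportisse} add averaging and
column-dependent rates. The last paper names missing-not-at-random mechanisms as
an open direction. Recent work gives minimax rates~\cite{rb} and corrected
stochastic methods for other losses~\cite{gs,rvsp}.

For informative missingness, much of the literature concerns identifiability.
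Graphical criteria were developed in~\cite{mpt,nbs}, and estimators built on
reweighted complete cases in~\cite{shpitser,mst,lmst}. These results are for a
fixed number of columns. Bhattacharyya et al.~\cite{bdgw} obtain polynomial
guarantees for certain known mechanisms when the rows are Gaussian. On the negative
side, adversarial erasures rule out consistent regression~\cite{ddklp}.

The closest lower bound is due to Caramanis, Kalavasis and Kouridakis~\cite{ckk}.
They show that accurate regression needs exponentially many rows when a small
fraction of rows is masked by an unknown mechanism that may depend on the whole
row. Our hard mechanisms are far more restricted. They are known to the estimator,
they mask entries independently given the row, and each probability reads $d$
entries and is bounded below. The whole distribution of the data is therefore
identifiable, and the only obstacle is the number of rows.

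We borrow several tools. The use of a percolation cluster to limit dependence is in
the spirit of disagreement percolation~\cite{vdbm}, and Lemma~\ref{lem:tail} is a
tree-graph bound in the style of~\cite{an}. Inverting a thinning with signed
weights is familiar from lossy population recovery~\cite{ms}. We also use additive
secret sharing, the standard random construction of expanders~\cite{hlw}, and Le
Cam's two-point method.

\textbf{Outline.} Section~\ref{sec:method} presents the model, the method and the
main results. Section~\ref{sec:examples} gives examples and
Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Stochastic Gradient Descent for Informatively\\ Missing Data}
\label{sec:method}

Let $(a,b)\in\R^n\times\R$ be a random equation, let $\delta\in\{0,1\}^n$ be its
mask, and let $M=\{j:\delta_j=0\}$ be its set of missing entries. We observe
$\delta$, $\tilde a=\delta\circ a$ and $b$. The target $\xopt$ minimizes
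$F(x)=\frac12\E(a^\top x-b)^2$. We consider two settings. In the \emph{streaming}
setting we receive $m$ independent copies of $(\delta,\tilde a,b)$. In the
\emph{fixed} setting the system is deterministic, each of its $m$ rows is masked
once, independently of the others, and $(a,b,\delta)$ denotes a uniformly chosen
row with its mask.

Fix an integer $d\ge1$ and numbers $p,p_0\in(0,1)$. The assumptions are as follows.
\begin{itemize}
\item[(A1)] \emph{Known local mechanism.} For each $j$ we know a set
$N(j)\subseteq[n]\setminus\{j\}$ with $|N(j)|\le d$, and a function
$\pi_j(a)\in[p_0,1]$ of $a_j$ and $(a_l)_{l\in N(j)}$. Given $(a,b)$, the
$\delta_j$ are independent and $\Prob(\delta_j=1\mid a,b)=\pi_j(a)$.
\item[(A2)] \emph{Missing rate.} $\Prob(U\subseteq M)\le(1-p)^{|U|}$ for every
$U\subseteq[n]$.
\item[(A3)] \emph{Scale and rank.} $|a_j|\le1$, $|b|\le B\sqrt n$,
$\|\xopt\|\le B$, and $\E[aa^\top]\succeq\mu I$ with $\mu>0$.
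\end{itemize}
Assumption (A2) concerns only the law of the mask, which is observed. It holds if
the mask by itself is i.i.d.\ Bernoulli$(p)$, however it is coupled to the data. It
also holds for every matrix if all $\pi_j\ge p$. The bound on $b$ in (A3) follows
from the other bounds when the system is consistent.

\textbf{Notation.} We write $\rho=1-p$ and $N(U)=\bigcup_{j\in U}N(j)$. The odds
that entry $j$ is missing are $o_j=(1-\pi_j)/\pi_j$. A set in the subscript of
$\delta$, $\pi$ or $o$ denotes a product, so $\delta_U=\prod_{j\in U}\delta_j$. The
Euclidean ball of radius $B$ is $\W$, and $\mathcal P_\W$ is the projection onto it.

\subsection{The method}

The natural first attempt is to replace the factors $1/p$ in mSGD by $1/\pi_j(a)$.
This cannot be computed, since $\pi_j$ reads entries that may be missing. We could
require those entries to be present and reweight for them too, but their
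probabilities read further entries. In general this process ends only at complete
rows.

Instead, write $1/\pi_j=1+o_j$. The first term needs no further information. Only
the second requires the entries in $N(j)$, and we treat each of those in the same
way. The terms of the resulting expansion are indexed by connected sets.

Let $S\subseteq[n]$. Call $U\subseteq[n]$ \emph{$S$-connected} if each element of
$U$ can be reached from $S\cap U$ by steps $j\to l\in N(j)$ that stay in $U$. The
empty set is $S$-connected. For such a set put $\bar U=S\cup N(U)$, so that
$U\subseteq\bar U$ and $|\bar U|\le|S|+d|U|$. The \emph{missing cluster} $C(S)$ is
the largest $S$-connected subset of $M$. For an integer $s\ge0$, define
\begin{equation}\label{eq:weight}
w_S=\sum_{\substack{U\ S\text{-connected}\\ |U|\le s}}\delta_{\bar U}\,o_U .
\end{equation}
A term is nonzero only if every entry read by $o_U$ is observed, so $w_S$ can be
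computed from the data. Lemma~\ref{lem:weights} shows that
\[
\E[w_S\mid a,b]=\Prob\big(|C(S)|\le s\mid a,b\big).
\]
The weight is therefore nearly unbiased when missing clusters are small. We use
the update function $g$ with coordinates
\begin{equation}\label{eq:update}
g_j(x)=\sum_{l=1}^n w_{\{j,l\}}\,\tilde a_j\tilde a_l\,x_l-w_{\{j\}}\,\tilde a_j\,b .
\end{equation}

\begin{algorithm}
\caption{SGD with cluster weights}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the mechanism $(N(j),\pi_j)_{j\le n}$ and the numbers $s,\mu,B$
\State $x^{(1)}=0$
\For{$i=1,\dots,m$}
\State Receive a row $(\delta,\tilde a,b)$ and compute $w_S$ from~\eqref{eq:weight} for $1\le|S|\le2$
\State $x^{(i+1)}=\mathcal P_\W\big(x^{(i)}-\frac{2}{\mu(i+1)}\,g(x^{(i)})\big)$
\EndFor
\State \textbf{Output:} $\hat x=x^{(m+1)}$
\end{algorithmic}
\end{algorithm}

For $|S|\le2$, a set $U$ in~\eqref{eq:weight} is determined by at most $2+ds$
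membership decisions in a search from $S$. Each weight thus has at most $2^{2+ds}$
terms, and the search enumerates them.

\subsection{Main Results}

The performance of the method is governed by two properties of the mask,
\[
\tau_s=\max_{|S|\le2}\Prob\big(|C(S)|>s\big),\qquad
V_s=\max_{|S|\le2}\E\Big[p_0^{-2-d|C(S)|}\,\one\{|C(S)|\le s\}\Big].
\]

\begin{theorem}\label{thm:upper}
Assume (A1) and (A3). In the streaming setting, let $\hat x$ be the output of
Algorithm~\ref{alg}. In the fixed setting, let $\hat x$ minimize $\|\bar g(x)\|$
over $\W$, where $\bar g$ is the average of~\eqref{eq:update} over the $m$ rows. In
both cases,
\[
\E\|\hat x-\xopt\|^2\le\frac{16n^2B^2}{\mu^2}\left(\frac{V_s}{m}+\tau_s^2\right).
\]
\end{theorem}

The second term is a convergence horizon, set by the probability of a large missing
cluster. Now suppose that $(1-p)d<1$. The function $y\mapsto(y-p)/((1-p)y^d)$ equals
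$1$ at $y=1$ and has positive derivative there. We may therefore fix $y\in(1,2]$
such that
\begin{equation}\label{eq:lambda}
\lambda:=\frac{y-p}{(1-p)y^d}>1,\quad\text{and set}\quad
\Lambda=\lambda\max\{\lambda,p_0^{-d}\},\qquad
\gamma=\frac{2\log\lambda}{\log\Lambda}\in(0,1].
\end{equation}

\begin{corollary}[Below the threshold]\label{cor:sub}
Assume (A1)--(A3) and $(1-p)d<1$. With $s=\lfloor\log m/\log\Lambda\rfloor$, the
estimators of Theorem~\ref{thm:upper} satisfy
\[
\E\|\hat x-\xopt\|^2\le\frac{320\,n^2B^2}{p_0^2\,\mu^2\,m^{\gamma}} .
\]
For fixed $d,p,p_0$, Algorithm~\ref{alg} and the computation of $\bar g$ use a
number of arithmetic operations and evaluations of the $\pi_j$ that is polynomial
in $n$ and $m$.
\end{corollary}

Above the threshold, $\tau_s$ can stay bounded away from zero until $s$ is of order
$n$. One might hope that a different correction avoids this, or that the exact
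relation $b=a^\top\xopt$ of a consistent system supplies what is lost. The next
theorem rules out both.

\begin{definition}\label{def:hard}
We say that \emph{$m$ rows do not suffice for $(n,d,p,p_0)$} if there are one
mechanism and two laws for $(a,b)$ with the following properties. Both laws satisfy
(A1)--(A3) with $B=2$ and $\mu=1/20$, and under each of them $b=a^\top\xopt$
exactly. Every estimator based on $m$ independent rows has $\|\hat x-\xopt\|\ge1$
with probability at least $1/4$ under one of the two laws.
\end{definition}

\begin{theorem}[Above the threshold]\label{thm:super}
Let $(1-p)d>1$. There are $p_0,c>0$, depending only on $d$ and $p$, such that for
all sufficiently large $n$ and all $m\le e^{c\sqrt n}$, $m$ rows do not suffice for
$(n,d,p,p_0)$.
\end{theorem}

The estimator may know the mechanism and use unlimited computation. In the hard
instances the entries take a bounded number of values, and no $\pi_j$ depends on
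$a_j$ itself. The last theorem describes the role of the floor $p_0$.

\begin{theorem}\label{thm:more}
The following hold for all sufficiently large $n$.
\begin{itemize}
\item[(a)] There is an absolute constant $C_0$ such that, if $d\ge2$ and
$d\log(1/p)\ge C_0$, then $m\le e^{c\sqrt n}$ rows do not suffice for $(n,d,p,p)$.
Here $c>0$ depends only on $d$.
\item[(b)] For any $d\ge1$, $p\in(0,1)$ and $p_0\le(1-p)^4/144$,
$m\le n^{c\log(1/p_0)}$ rows do not suffice for $(n,d,p,p_0)$. Here
$c=1/\big(9\log\frac{2}{1-p}\big)$.
\end{itemize}
\end{theorem}

By part (a), exponential hardness occurs for a constant $d$ even if every entry of
every row is observed with probability at least $0.99$. By part (b) and
Corollary~\ref{cor:sub}, for fixed $d$ and $p$ below the threshold and small $p_0$,
the worst-case number of rows needed for constant accuracy is
$n^{\Theta(\log(1/p_0))}$.

\textbf{Recovering mSGD.} If all $N(j)$ are empty, all $\pi_j=p$, and $s\ge2$, then
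$w_S=\delta_S/p^{|S|}$ and $\tau_s=0$. The update~\eqref{eq:update} is then exactly
that of~\cite{mn}.

\section{Examples}\label{sec:examples}

The statements in this section are evaluations of the bounds above, not
simulations.

Suppose that the columns are successive measurements, and that the known chance of
recording one depends on its value and on the previous value. Then $d=1$, so every
$p>0$ is below the threshold. Corollary~\ref{cor:sub} gives a polynomial bound,
whereas ordinary reweighting of the last measurement would require the entire
history to be present.

If each probability reads two other entries, the threshold is $p=1/2$. For $p>1/2$
we can take $y=2p$, which gives $\lambda=1/(4p(1-p))$. With $p=0.9$, the bound on
the squared error decays like $1/m$ when $p_0\ge0.6$, and like $m^{-0.48}$ when
$p_0=0.2$. For any $p<1/2$ and a small enough constant floor, no polynomial bound
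is possible.

\section{Conclusion}\label{sec:conclusion}

For known local mechanisms, a corrected stochastic gradient solves linear systems
with informatively missing data at polynomial cost when $(1-p)d<1$. When
$(1-p)d>1$ and the floor is a small enough constant, no method does. We have not
settled the critical case $(1-p)d=1$, nor whether $\sqrt n$ can be replaced by $n$
in Theorem~\ref{thm:super}. When $p_0=p$, our results locate the transition in
$d\log(1/p)$ only up to a constant factor. The lower bounds also apply to unknown
mechanisms, but the algorithm needs the mechanism as input.

\section{Appendix}

We first prove two lemmas about missing clusters and deduce the upper bounds. We
then reduce the lower bounds to the construction of a certain signed measure
(Lemma~\ref{lem:reduction}), and build that measure from a percolation process.

\begin{lemma}\label{lem:weights}
Under (A1), $\E[w_S\mid a,b]=\Prob(|C(S)|\le s\mid a,b)$. If $|S|\le2$, then
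$\E w_S^2\le V_s$.
\end{lemma}

\begin{proof}
Condition on $(a,b)$. For an $S$-connected set $U$, we have $C(S)=U$ exactly when
$U$ is missing and $\bar U\setminus U$ is observed. Hence
\[
P_U:=\Prob(C(S)=U\mid a,b)=\pi_{\bar U\setminus U}\prod_{j\in U}(1-\pi_j)
=\pi_{\bar U}\,o_U=\E[\delta_{\bar U}o_U\mid a,b].
\]
Summing over $|U|\le s$ proves the first claim. With sums over the same range,
\[
\E[w_S^2\mid a,b]=\sum_{U,U'}o_Uo_{U'}\pi_{\bar U\cup\bar U'}
=\sum_{U,U'}\frac{P_UP_{U'}}{\pi_{\bar U\cap\bar U'}}
\le\sum_UP_U\,p_0^{-2-d|U|}.
\]
Taking expectations proves the second.
\end{proof}

\begin{lemma}\label{lem:tail}
Under (A2), with $y$ and $\lambda$ as in~\eqref{eq:lambda},
$\E\lambda^{|C(S)|}\le y^{|S|}$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the forest whose vertices are the finite walks that start in
$S$ and use steps $j\to l\in N(j)$. It has $|S|$ roots, and each vertex has at most
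$d$ children. For finite $X\subseteq\mathcal T$, let $X^\uparrow$ consist of $X$
and all its ancestors.

A breadth-first search of $C(S)$ assigns one walk to each of its elements. This
maps the subsets of $C(S)$ injectively to sets $X$ of the same size for which the
walks in $X^\uparrow$ have distinct endpoints, all in $M$. Since
$\lambda^{|C(S)|}=\sum_{J\subseteq C(S)}(\lambda-1)^{|J|}$, (A2) gives
\[
\E\lambda^{|C(S)|}\le\sum_X(\lambda-1)^{|X|}\rho^{|X^\uparrow|}=\E\lambda^{|C'|}.
\]
Here the vertices of $\mathcal T$ are open independently with probability $\rho$,
and $C'$ is the set of vertices joined to a root by a path of open vertices.
Truncate $\mathcal T$ at a finite depth. By induction on the depth, each root
contributes a factor of at most $y$, because $y\ge1$ and $p+\rho\lambda y^d=y$.
Monotone convergence completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sub}}

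\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every term of $w_S$ contains $\delta_S$, so $\tilde a$ may be replaced by $a$
in~\eqref{eq:update}. For $x\in\W$ we have $\|x\|_1\le B\sqrt n$. By
Lemma~\ref{lem:weights} and (A3), each $g_j(x)$ has bias at most
$2B\sqrt n\,\tau_s$ and $L^2$ norm at most $2B\sqrt{nV_s}$. Thus
\[
\|\E g(x)-\nabla F(x)\|\le\Delta:=2nB\tau_s,\qquad
\E\|g(x)\|^2\le G:=4n^2B^2V_s .
\]

In the streaming setting we follow the usual recursion~\cite{njls}. Strong
convexity gives
$(x-\xopt)^\top\E g(x)\ge\frac\mu2\|x-\xopt\|^2-\frac{\Delta^2}{2\mu}$. Let
$r_i=\E\|x^{(i)}-\xopt\|^2-\Delta^2/\mu^2$. The projection is nonexpansive, so
\[
r_{i+1}\le\frac{i-1}{i+1}\,r_i+\frac{4G}{\mu^2(i+1)^2}.
\]
Multiplying by $i(i+1)$ and summing yields $r_{m+1}\le4G/(\mu^2(m+1))$, which
implies the claim.

In the fixed setting write $\bar g(x)=\hat Hx-\hat v$ and $\nabla F(x)=Hx-v$. Each
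entry of $\hat H$ is an average of $m$ independent terms, and by
Lemma~\ref{lem:weights} its mean squared error is at most $V_s/m+\tau_s^2$. For an
entry of $\hat v$ this bound is multiplied by $nB^2$. Hence
$\zeta=\sup_{x\in\W}\|\bar g(x)-\nabla F(x)\|\le B\|\hat H-H\|_F+\|\hat v-v\|$
satisfies $\E\zeta^2\le4n^2B^2(V_s/m+\tau_s^2)$. Finally,
\[
\mu\|\hat x-\xopt\|\le\|\nabla F(\hat x)\|\le\|\bar g(\hat x)\|+\zeta
\le\|\bar g(\xopt)\|+\zeta\le2\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
We have $\Lambda^s\le m<\Lambda^{s+1}$ and $\lambda^2=\Lambda^\gamma$.
Lemma~\ref{lem:tail} gives $\E\lambda^{|C(S)|}\le4$ for $|S|\le2$. Therefore
\[
\tau_s\le4\lambda^{-s-1}\le4m^{-\gamma/2},\qquad
V_s\le4p_0^{-2}(\Lambda/\lambda^2)^s\le4p_0^{-2}m^{1-\gamma}.
\]
Substitute these in Theorem~\ref{thm:upper}. The cost is polynomial because
$2^{ds}\le m^{d\log2/\log\Lambda}$.
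\end{proof}

\subsection{From a hidden entry to a hidden solution}

For a signed measure $\kappa$, we write $|\kappa|$ for its variation and
$\|\kappa\|$ for the total mass of $|\kappa|$. The \emph{mass} of $\kappa$ is its
signed total. The point mass at $z$ is $\pt z$.

Under any probability law, (A1) forces each entry to be visible with probability at
least $p_0$. Under a signed measure, the visible outcomes can cancel. The following
definition isolates what we need.

A \emph{gadget} is a group of columns consisting of one \emph{carrier} and some
auxiliary columns. It comes with a finite set of states $f$, and a rule for drawing
the absolute values of the auxiliary entries from a finite subset of $[1/2,1]$
given $f$. The signs of these entries are uniform and independent of everything
else in the row. All columns of the gadget are masked by a mechanism as in (A1)
that reads only the absolute values of its auxiliary entries. Let $Y$ record the
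mask of the gadget and its visible auxiliary entries. A signed measure $\kappa$ on
states induces, by linearity, a signed measure $\Ob\kappa$ for $Y$.

\begin{definition}
A gadget is \emph{$(\theta,\eta)$-hiding}, where $0<\theta\le1/2$, if there are a
probability measure $\nu$ and a signed measure $\kappa$ on its states such that:
\begin{itemize}
\item[(G1)] $|\kappa|\le\nu$, and $\kappa$ has mass $\theta$;
\item[(G2)] the restriction of $\Ob\kappa$ to the event that the carrier is visible
has mass $0$ and norm at most $\eta$;
\item[(G3)] for each $t\in[0,1]$, the mask satisfies (A2) when the state has law
$(\nu-t\kappa)/(1-t\theta)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose that there is a $(\theta,\eta)$-hiding gadget with $n_0$ columns. Let
$k\ge16$, $h=\lceil\sqrt k\rceil$ and $n\ge1+kn_0$. Then $m$ rows do not suffice
for $(n,d,p,p_0)$ whenever
\begin{equation}\label{eq:tv}
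m\left(k\eta+2k^{2h}e^{-\theta k/2}\right)\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The two laws.} A row consists of a uniform sign $u$, which is always
observed, and $k$ copies of the gadget with carrier entries
$\sigma_1,\dots,\sigma_k\in\{\pm1\}$. Any remaining columns hold independent
uniform signs and are always observed. Fix $\omega\in\{\pm1\}$. Independently of
$u$, draw $t\in[0,1]$ with density
\[
Z^{-1}t^{h-1}(1-t\theta/2)^k .
\]
Integrating over $[0,1/k]$ shows that the normalizing constant satisfies
$Z\ge k^{-h}/(2h)$. Given $(u,t)$, draw the $k$ pairs (state, carrier)
independently from
\[
\frac{\nu\otimes\pt{-\omega u}+(\nu-t\kappa)\otimes\pt{\omega u}}{2(1-t\theta/2)},
\]
which is a probability measure by (G1). Set
\[
b=\frac{\omega hu+\sigma_1+\dots+\sigma_k}{\sqrt k}=a^\top x_\omega .
\]
Then $\|x_\omega\|^2=1+h^2/k\le4$ and $\|x_{+1}-x_{-1}\|\ge2$. The mechanism does
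not depend on $\omega$. Given $(u,t)$, the states are independent with law
proportional to $\nu-t\kappa/2$, so (G3) implies (A2).

\emph{Conditioning.} Each column other than $u$ and the carriers has second moment
at least $1/4$ and is orthogonal in $L^2$ to all other columns. Given $(u,t)$, the
carriers are independent with mean $-\omega ur$, where
$r=\frac{t\theta/2}{1-t\theta/2}\le t\theta\le\frac12$. The ratio of the density of
$t$ to the Gamma density with shape $h$ and rate $k\theta/2$ is nonincreasing. So
$t$ is stochastically smaller than that Gamma variable, and
$\E r^2\le4h(h+1)/k^2\le8/k$. For $z_0\in\R$ and $z\in\R^k$,
\[
Q:=\E(z_0u+z^\top\sigma)^2
=\E\Big(z_0-\omega r\sum_lz_l\Big)^2+\E(1-r^2)\,\|z\|^2 .
\]
Thus $\|z\|^2\le4Q/3$ and $|z_0|\le\sqrt Q+\sqrt8\,\|z\|$, which give
$z_0^2+\|z\|^2\le20Q$. This proves (A3).

\emph{Removing the visible part.} Let $\kappa^\circ$ be the restriction of
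$\Ob\kappa$ to the event that the carrier is missing. It has mass $\theta$, and
$|\kappa^\circ|\le\Ob\nu$. Condition on $u$ and define measures for $(Y,\sigma)$ by
\[
R=\tfrac12(\Ob\nu-\kappa^\circ)\otimes(\pt{1}+\pt{-1}),\qquad
K_\pm=\tfrac12\kappa^\circ\otimes\pt{\pm\omega u}.
\]
Note that $R$ does not depend on $\omega$. Given $t$, replacing $\Ob\kappa$ by
$\kappa^\circ$ turns the law of one copy into the probability measure
$(R+K_-+(1-t)K_+)/(1-t\theta/2)$, and changes it by at most $\eta$ in norm. The
joint law of the $k$ copies is therefore within $k\eta$ in norm of
\begin{equation}\label{eq:ideal}
Z^{-1}\int_0^1t^{h-1}\big(R+K_-+(1-t)K_+\big)^{\otimes k}\,dt .
\end{equation}

\emph{A symmetry.} Expand~\eqref{eq:ideal} and fix the set of $L$ copies that use
$K_+$ or $K_-$. In these copies the carrier is missing, and the measure of $Y$ is
the same for either sign. Their signs therefore enter the data only through $b$.
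Suppose that $i$ of them use $K_+$ and $j=L-i$ use $K_-$. Together with the column
$u$, they contribute
\[
\omega u\big((i+h)-j\big)
\]
to $\sqrt k\,b$. Up to the factor $Z^{-1}$, the total coefficient of these terms is
\[
\binom Li\int_0^1t^{h-1}(1-t)^i\,dt=\frac{L!\,(h-1)!}{(i+h)!\,j!}.
\]
Among the terms with $j\ge h$, exchanging $i+h$ and $j$ preserves $L$ and the
coefficient, and reverses the sign of the contribution. Hence the measure that
these terms induce on the data does not depend on $\omega$.

It remains to bound the terms with $j<h$. The measure $R+(1-t)K_+$ is nonnegative
and has mass at most $1-\theta/2$, while $\|K_-\|\le1/2\le1-\theta/2$. The sum of
these terms therefore has norm at most
\[
\frac1{Zh}\sum_{j<h}\binom kj(1-\theta/2)^k\le2k^{2h}e^{-\theta k/2}.
\]

\emph{Conclusion.} The two laws of an observed row are within total variation
distance $k\eta+2k^{2h}e^{-\theta k/2}$. By~\eqref{eq:tv}, the laws of $m$ rows are
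within distance $1/2$. The two events $\{\|\hat x-x_\omega\|<1\}$ are disjoint, so
their probabilities under the respective laws sum to at most $3/2$. One of them is
at most $3/4$.
\end{proof}

\subsection{Hiding an entry behind a cluster}

Take a directed graph on $V=\{0,1,\dots,q\}$ in which each vertex $v$ has a
nonempty set $N(v)\subseteq V\setminus\{0,v\}$ of at most $d$ out-neighbors. Its
\emph{sharing gadget} has carrier $0$ and states $f\in\{0,1\}^V$. For each $v$,
independently, split $f_v$ into $|N(v)|$ bits, called shares, which are uniform
subject to having sum $f_v$ modulo $2$. Give one share to each column in $N(v)$.
Each auxiliary column encodes its list of shares in its absolute value. Finally,
set
\[
\pi_v=p_0\ \text{ if } f_v=1,\qquad \pi_v=1\ \text{ if } f_v=0 .
\]
This is a function of the columns in $N(v)$. If one of those columns is missing,
then the visible shares of $f_v$ are uniform, whatever the value of $f_v$.

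Define a signed measure on one bit by
\[
\chi=\frac{\pt1-p_0\pt0}{1-p_0},\qquad\text{so that}\quad
\|\chi\|=\frac{1+p_0}{1-p_0}.
\]
It has mass $1$. If $f_v$ is weighted by $\chi$, then the event that $v$ is missing
has mass $1$ and the event that $v$ is visible has mass $0$. Under $|\chi|$, these
masses are $1$ and $2p_0/(1-p_0)$.

\begin{lemma}\label{lem:cancel}
Let $U\ni0$ be $\{0\}$-connected, and let $\psi=\chi^{\otimes U}\otimes\psi'$,
where $\psi'$ is a probability measure on the other bits. The restriction of
$\Ob\psi$ to $\{0\notin M\}$ has mass $0$ and norm at most $(2p_0/(1-p_0))^{|U|}$.
\end{lemma}

\begin{proof}
The mass is $0$ because of the factor $\chi$ at vertex $0$. Fix a missing set $M$
with $0\notin M$ and $U\cap M\ne\emptyset$. Along a path in $U$ from $0$ to $M$,
there is a visible vertex $v\in U$ with a missing out-neighbor. For this $M$, the
law of the visible entries given $f$ does not depend on $f_v$. Summing over $f_v$
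therefore produces the factor $\chi(1)p_0+\chi(0)=0$. So only masks with
$U\cap M=\emptyset$ contribute, and their total mass under $|\psi|$ is
$(2p_0/(1-p_0))^{|U|}$.
\end{proof}

The norm of $\psi$ is exponential in $|U|$, which is too large for (G1) to hold
with constant $\theta$. We will average over the clusters $U$ of a supercritical
percolation process. In that average almost all of the norm cancels. The next lemma
supplies the graph.

\begin{lemma}\label{lem:expander}
Let $1<d'<d$. There is $\alpha>0$ such that, for all large $q$, some directed graph
on $[q]$ without loops has in-degrees and out-degrees at most $d$ and satisfies
$|U\cup N(U)|\ge d'|U|$ whenever $|U|\le\alpha q$.
\end{lemma}

\begin{proof}
Let $N(v)$ consist of the images of $v$, other than $v$ itself, under $d$
independent uniform permutations. Fix $U$ of size $i\le q/2$ and reveal its $di$
images one at a time. Each falls in $U$ or repeats an earlier image with
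conditional probability at most $2(d+1)i/q$. For $U$ to violate the claim, this
must happen more than $(1+d-d')i$ times. For small $\alpha$, the probability that
some set violates the claim is at most
\[
\sum_{1\le i\le\alpha q}\Big(\frac{eq}i\Big)^i2^{di}
\Big(\frac{2(d+1)i}q\Big)^{(1+d-d')i}
\le\sum_{i\ge1}\big(C\alpha^{d-d'}\big)^i<1,
\]
where $C$ depends only on $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:super}}\label{sec:superproof}

\begin{proof}
All constants depend only on $d$ and $p$. Since $\rho d>1$, we can choose
$\rho_0\in(1/d,\rho)$ and $d'\in(1/\rho_0,d)$. Take the graph of
Lemma~\ref{lem:expander}, in which every vertex has an out-neighbor. Add a vertex
$0$ with $N(0)=\{1\}$, and form the sharing gadget. Put $s=\lfloor\alpha q\rfloor$.
The value of $p_0$ is chosen in Step 3.

\emph{Step 1: a search.} Declare the vertices open independently with probability
$\rho_0$. Let $U$ and $U'$ be the sets of open and closed vertices examined so far.
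Repeatedly examine the smallest unexamined vertex of $\{0\}\cup N(U)$. Stop when
there is none, or when $|U|=s$. From now on $(U,U')$ denotes the final outcome.

We may regard the successive examinations as independent coin tosses. If the search
stops with $|U|=i$, where $1\le i<s$, then by expansion it has examined at least
$1+d'(i-1)$ vertices. This implies the event $E_i$ that at most $i$ of the first
$\lceil1+d'(i-1)\rceil$ tosses are open. Since $\rho_0d'>1$, Hoeffding's inequality
gives
\begin{equation}\label{eq:finite}
\Prob(|U|=i)\le\Prob(E_i)\le C_1e^{-c_1i}\qquad(1\le i<s).
\end{equation}

Choose $i_0\ge2$ with $\sum_{i\ge i_0}C_1e^{-c_1i}\le1/2$, and let $q$ be large
enough that $s>i_0$. Condition on the first $i_0$ tosses being open. By expansion,
the search cannot run out of vertices while all examined vertices are open, so
$|U|\ge i_0$. The conditioning does not increase the probability of any $E_i$.
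Hence
\begin{equation}\label{eq:survive}
\theta_0:=\Prob(|U|=s)\ge\rho_0^{i_0}/2 .
\end{equation}

\emph{Step 2: the signed measure.} Assume $p_0\le\min\{1/5,1-\rho_0\}$. Then
\[
\beta=\rho_0\chi+(1-\rho_0)\pt0
\]
is a probability measure on a bit, with $\beta(1)=\rho_0/(1-p_0)$. Under $\beta$
the vertex is missing with probability $\rho_0$. Let $\psi_{U,U'}$ be the product
measure with factor $\chi$ on $U$, factor $\pt0$ on $U'$, and factor $\beta$
elsewhere. Expanding the factors of $\beta^{\otimes V}$ one at a time, in the order
in which the search examines them, shows that $\beta^{\otimes V}=\E\psi_{U,U'}$. We
can therefore define
\begin{equation}\label{eq:kappa}
\kappa_0:=\E\big[\psi_{U,U'}\one\{|U|=s\}\big]
=\beta^{\otimes V}-\E\big[\psi_{U,U'}\one\{|U|<s\}\big].
\end{equation}
The first expression shows that $\kappa_0$ has mass $\theta_0$. By
Lemma~\ref{lem:cancel}, it also shows that $\kappa_0$ satisfies (G2) with
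$\eta=2^{-s}$. The second expression shows that
\[
|\kappa_0|\le\nu_0:=\beta^{\otimes V}+\E\big[|\psi_{U,U'}|\,\one\{|U|<s\}\big].
\]

\emph{Step 3: the mask under $\nu_0$.} Let $X\subseteq V$. Under $|\psi_{U,U'}|$,
the mass of the event $\{X\subseteq M\}$ is
\[
\|\chi\|^{|U\setminus X|}\,\one\{X\cap U'=\emptyset\}\,
\rho_0^{|X\setminus(U\cup U')|}
\le\|\chi\|^{|U|}\,\Prob(X\text{ is open}\mid U,U').
\]
Choose $r>1$ so large that $\rho_1:=\rho_0^{1-1/r}<\rho$. Then choose $p_0$ so
small that also $\|\chi\|^r\le e^{c_1/2}$. By H\"older's inequality
and~\eqref{eq:finite}, the mass of $\{X\subseteq M\}$ under $\nu_0$ is at most
\begin{equation}\label{eq:maskbound}
\rho_0^{|X|}+\Big(\E\big[\|\chi\|^{r|U|}\one\{|U|<s\}\big]\Big)^{1/r}\rho_1^{|X|}
\le C_2\,\rho_1^{|X|}.
\end{equation}
Taking $X=\emptyset$ gives $\|\kappa_0\|\le\|\nu_0\|\le C_2$, uniformly in $q$.

\emph{Step 4: the gadget is hiding.} Choose a constant $0<\epsilon\le1/(2C_2)$ with
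$(1+2\epsilon C_2)/(1-\epsilon)\le\rho/\rho_1$, and set
\[
\kappa=\epsilon\kappa_0,\qquad
\nu=(1-\epsilon\|\nu_0\|)\beta^{\otimes V}+\epsilon\nu_0 .
\]
Then (G1) and (G2) hold with $\theta=\epsilon\theta_0$ and $\eta=2^{-s}$. For
$t\in[0,1]$, the measure $\nu-t\kappa$ has mass at least $1-\epsilon$ and is at
most $\beta^{\otimes V}+2\epsilon\nu_0$. By~\eqref{eq:maskbound}, after
normalization it gives
\[
\Prob(X\subseteq M)\le\frac{1+2\epsilon C_2}{1-\epsilon}\,\rho_1^{|X|}\le\rho^{|X|}
\]
for every nonempty $X$. This is (G3).

Apply Lemma~\ref{lem:reduction} with $k=q$ equal to the largest integer such that
$1+k(k+1)\le n$. By~\eqref{eq:survive}, $\theta$ is bounded below by a positive
constant, while $k^{2h}=e^{O(\sqrt k\log k)}$. The bracket in~\eqref{eq:tv} is thus
$e^{-\Omega(k)}=e^{-\Omega(\sqrt n)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:more}}

\begin{proof}[Proof of part (a)]
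Start with the graph and the measure $\kappa_0$ of Section~\ref{sec:superproof} for
out-degree $2$ and missing rate $3/4$. The corresponding floor is an absolute
constant $c_0$. Let $C_0=3\log(1/c_0)$, $\ell=\lfloor d/2\rfloor$ and
$p'=c_0^{1/\ell}$. Since $\ell\ge d/3$, the hypothesis gives $p'\ge p$.

Replace each auxiliary column $v$ by $\ell$ columns, and split each of its shares
into $\ell$ further shares, one per column. Observe each of these columns with
probability $p'$ if $f_v=1$, and with probability $1$ otherwise. Keep a single
carrier column, observed with probability $p'$ if $f_0=1$ and $1$ otherwise. Each
probability reads at most $2\ell\le d$ columns and is at least $p$. So (A1) holds
with floor $p$, and (G3) is automatic.

Call a vertex visible if all its columns are. An auxiliary vertex with $f_v=1$ is
then visible with probability $c_0$, as before. A vertex that is not visible still
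conceals each of its shares. In the first expression in~\eqref{eq:kappa}, every
term has the factor $\chi$ at vertex $0$. Replace this common factor by
$(\pt1-p'\pt0)/(1-p')$, and call the result $\kappa_1$. It has mass $\theta_0$, and
its norm is bounded in terms of $d$. The proof of Lemma~\ref{lem:cancel} applies to
each fixed mask of the new columns, and gives (G2) for $\kappa_1$ with the bound
$\frac{2p'}{1-p'}2^{-(s-1)}$.

Take $\nu=|\kappa_1|/\|\kappa_1\|$ and $\kappa=\kappa_1/(2\|\kappa_1\|)$. The gadget
has $1+\ell q$ columns and is $(\theta,\eta)$-hiding, with $\theta$ bounded below
and $\eta=e^{-\Omega(q)}$. Lemma~\ref{lem:reduction}, with $k=q$ as large as
possible, completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $s=\lfloor\log n/(4\log(2/\rho))\rfloor$, and let $n$ be large enough that
$s\ge5$. Use the sharing gadget on $V=\{0,\dots,s-1\}$ with $N(v)=\{v+1\}$ for
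$v<s-1$ and $N(s-1)=\{1\}$. Set
\[
\theta=(\rho/2)^s,\qquad\kappa=\theta\chi^{\otimes V},\qquad
\nu=|\kappa|+(1-\|\kappa\|)\pt0^{\otimes V}.
\]
Since $\|\chi\|\le3/2$, we have $\|\kappa\|\le(3\rho/4)^s$, and (G1) holds. Nothing
is missing in the zero state. Under each law in (G3), the probability that anything
is missing is therefore at most $2\|\kappa\|/(1-\theta)\le4(3\rho/4)^s\le\rho^s$,
which proves (G3). Lemma~\ref{lem:cancel} gives (G2) with $\eta=\theta(3p_0)^s$.

Take $k=\lceil\theta^{-3}\rceil$, so that $1+ks\le\theta^{-4}\le n$. By the
assumption on $p_0$,
\[
k\eta\le2(12p_0/\rho^2)^s\le2p_0^{s/2}.
\]
Since $\theta k\ge k^{2/3}$ and $k\ge8^s$, we also have
$2k^{2h}e^{-\theta k/2}\le p_0^{s/2}$ for large $s$. So~\eqref{eq:tv} holds for
$m\le p_0^{-s/2}/6$. For large $n$, this range includes every
$m\le n^{\log(1/p_0)/(9\log(2/\rho))}$.
\end{proof}

\end{document}
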